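# Stable and consistent schemes with wrong limits for fully nonlinear second order equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the role of monotonicity in the Barles–Souganidis convergence theorem for the periodic one-dimensional equation $u_t=A(u_{xx})$. For every nondecreasing Lipschitz $A$, the CFL bound that makes the explicit scheme monotone is the largest one that guarantees convergence for smooth data with $O(h^2)$ starting errors. For $A(r)=\max(ar,br)$, $0<b<a$, we find what two standard nonmonotone schemes actually compute. In a range of mesh ratios beyond the CFL bound, the explicit scheme is stable for $H^1$ data, but on even grids and under a sign condition on the starting values it converges to the solution of an equation with a larger coefficient. For piecewise $H^2$ data with kinks at grid points and a time step proportional to $h$, the Crank–Nicolson scheme converges to the solution of an equation with explicit point sources.

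## 0. Introduction

This paper is about the monotonicity hypothesis in the theorem of Barles and Souganidis [1], according to which monotone, stable and consistent schemes converge whenever the equation has a comparison principle. We show that the mesh condition in their Theorem 3.3 cannot be improved for any single nonlinearity. We then give two examples in which a standard scheme is stable, consistent and uniformly convergent, but its limit solves a different equation, which we determine. In both examples the original equation is convex and uniformly parabolic, and has constant coefficients.

For conservation laws, wrong limits of nonmonotone schemes go back to Harten, Hyman and Lax [10]; see also Goodman and Lax [9]. For degenerate elliptic equations, Oberman [11] showed that stability alone does not ensure convergence. Positive results under weaker forms of monotonicity are given by Bokanowski, Picarelli and Reisinger [3] and by Basti and Camilli [2]. The work closest to ours is that of Pooley, Forsyth and Vetzal [12], who found numerically that the Crank–Nicolson scheme for the uncertain volatility model can approach a wrong solution or become unstable (see also [3]). As far as we know, neither effect had been proved, and the wrong limit had not been identified. We do both for the constant coefficient periodic version of that model.

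To describe the results, let $\mathbb T=\mathbb R/\mathbb Z$ and consider

$$u_t=A(u_{xx})\ \text{ in }\mathbb T\times(0,T],\qquad u(\cdot,0)=u_0, \tag{0.1}$$

where $A$ is nondecreasing and Lipschitz ($A=-F$ in the notation of [1]). Put $h=1/M$, $x_j=jh$, $t_n=n\tau$, $\lambda=\tau/h^2$ and $\Delta_hv_j=(v_{j+1}-2v_j+v_{j-1})/h^2$. The explicit and Crank–Nicolson schemes are

$$u^{n+1}=u^n+\tau A(\Delta_hu^n), \tag{0.2}$$

$$u^{n+1}=u^n+\tfrac\tau2\big(A(\Delta_hu^n)+A(\Delta_hu^{n+1})\big). \tag{0.3}$$

Both are consistent with (0.1), however $h$ and $\tau$ tend to zero. The first is monotone exactly when $\lambda\|A'\|_\infty\le\frac12$.

**Theorem.** *Let $\Lambda\|A'\|_\infty>\frac12$. There are $\lambda\le\Lambda$, a smooth $u_0$ and starting values $u_0(x_j)+O(h^2)$ for which (0.2) does not converge to the viscosity solution of (0.1).*

No convexity is assumed here. The failure need not take the form of a blow-up, as the following special cases of our results show.

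**Example 1.** Let $A(r)=\max(2r,r)$, $\lambda=3/10$ and $u^0_j=|\sin\pi x_j|$. As $M\to\infty$ through even values, the solution of (0.2) converges uniformly to the solution of
$$U_t=\max(3U_{xx},U_{xx}),\qquad U(x,0)=|\sin\pi x|.$$

**Example 2.** With the same $A$ and $u^0$, and $\tau=\mu h$, the solution of (0.3) converges uniformly to the solution of
$$A^{-1}(U_t)-U_{xx}=\pi N\big(3t/(4\mu^2)\big)\,\delta_0(x),\qquad U(x,0)=|\sin\pi x|,$$
where $N$ is the positive function defined in (3.6). Moreover, for generic $C^1$ data this scheme is unbounded.

Several tools are borrowed. Spurious period-two solutions of explicit schemes on a fixed grid were studied by Stuart [16]. Energy methods for nonmonotone discretizations of Bellman equations are used in [4,15]. The passage from the trapezoidal rule to the midpoint rule is Dahlquist's [7]. The weakly damped high frequencies of the linear Crank–Nicolson scheme were analysed by Giles and Carter [8] (see also [14]). Our contribution is to follow such oscillations through the nonlinearity over a time of order one and to compute their effect on the limit.

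Section 1 collects the facts about solutions that we need. The theorem above is proved in Section 2, and the two examples are treated in Section 3.

## 1. Solutions and grid functions

Let $Q=\mathbb T\times[0,T]$. For continuous $u_0$, problem (0.1) has a comparison principle and a unique continuous viscosity solution $u$ (cf. [5]). If $u_0$ is smooth, then

$$u(x,t)=u_0(x)+tA(u_0''(x))+o(t)\quad\text{uniformly as }t\to0. \tag{1.1}$$

Indeed, if $g$ is smooth and $|g-A(u_0'')|\le\delta$, then $u_0+t(g\pm2\delta)$ are a supersolution and a subsolution for small $t$.

The examples concern the nonlinearity

$$A(r)=\max(ar,br),\qquad 0<b<a. \tag{1.2}$$

(The minimum reduces to this case on replacing $u$ by $-u$.) Its inverse is
$$B(p)=\alpha p-\beta|p|,\qquad \alpha=\tfrac12\big(\tfrac1b+\tfrac1a\big),\quad \beta=\tfrac12\big(\tfrac1b-\tfrac1a\big).$$
Let $W$ be the Hilbert space of functions $V$ with $V,V_t,V_{xx}\in L^2(Q)$. It embeds in $C([0,T];H^1(\mathbb T))$, and smooth functions are dense in it.

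**Lemma 1.1.** *Assume (1.2). For $u_0\in H^1(\mathbb T)$ and $e,g\in L^2(Q)$ there is a unique $V\in W$ with*
$$B(V_t+e)-V_{xx}=g,\qquad V(\cdot,0)=u_0 .$$
*It depends continuously on $u_0$. If $e=g=0$, it is the viscosity solution of (0.1).*

**Proof.** The solution in $W$ of the linear problem $\alpha V_t-V_{xx}=f$, $V(\cdot,0)=u_0$, satisfies

$$\alpha\|V_t\|_{L^2(Q)}\le\|f\|_{L^2(Q)}+C\|u_0\|_{H^1}, \tag{1.3}$$

as one sees by multiplying by $V_t$. With $f=g-\alpha e+\beta|z+e|$, the map $z\mapsto V_t$ is therefore a contraction of $L^2(Q)$ with ratio $\beta/\alpha$. This gives existence, uniqueness and continuous dependence. Finally, almost everywhere solutions of class $W^{2,1}_{d+1}$ of a uniformly parabolic equation in $d$ space dimensions are viscosity solutions (cf. [6]), and here $d=1$. □

Grid functions are $M$-periodic sequences, and continuous functions are identified with their nodal values. We write
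$$Dv_j=\frac{v_{j+1}-v_j}h,\quad \langle v,z\rangle=h\sum_{j=1}^Mv_jz_j,\quad \|v\|^2=\langle v,v\rangle,\quad \|v\|_1=\langle|v|,1\rangle,$$
$$\|v\|_*=|\langle v,1\rangle|+\|Dv\|,\qquad \|r\|_Q^2=\tau\sum_{t_n\le T}\|r^n\|^2 .$$
Then $\langle\Delta_hv,z\rangle=-\langle Dv,Dz\rangle$, $h\|Dv\|\le2\|v\|$ and $\|v\|_\infty\le\|v\|_*$. Also $\|v\|_*\le C\|v\|_{H^1}$ for $v\in H^1(\mathbb T)$.

A scheme *converges to* $U$ if $\max_{j,\,t_n\le T}|u^n_j-U(x_j,t_n)|\to0$. As in [1], it is *stable* if its solutions are bounded independently of the mesh. When $M$ is even, we call the node $(j,n)$ *even* or *odd* according to the parity of $j+n$.

## 2. The optimality result

**Theorem 2.1.** *Let $A$ be nondecreasing and Lipschitz, let $a=\|A'\|_\infty$, and let $\Lambda>0$. The following are equivalent.*

(i) $\Lambda a\le\frac12$.

(ii) *For every $\lambda\in(0,\Lambda]$, every $u_0\in C^\infty(\mathbb T)$ and all starting values $u^0_j=u_0(x_j)+O(h^2)$, the scheme (0.2) converges to the viscosity solution of (0.1).*

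**Remark 2.1.** For linear $A$ this is von Neumann's condition, whose necessity comes from exponential growth. In general there need not be any growth. In Case 4 below, even the second differences stay bounded.

**Remark 2.2.** The theorem allows $O(h^2)$ starting errors, and it does not assert failure at every ratio above $1/(2a)$. Exact nodal starting values are considered in Section 3.

Set $w^n=\Delta_hu^n$ and $\psi(r)=r-2\lambda A(r)$. The scheme (0.2) gives the two identities

$$w_j^{n+1}=\psi(w_j^n)+\lambda\big(A(w^n_{j-1})+A(w^n_{j+1})\big), \tag{2.1}$$

$$u_j^{n+1}-\tfrac12(u^n_{j-1}+u^n_{j+1})=-\tfrac12h^2\psi(w^n_j). \tag{2.2}$$

The first yields a maximum principle on half of the nodes, which survives the loss of monotonicity.

**Lemma 2.2.** *Let $M$ be even, let $I$ be a closed interval with endpoints $-\infty\le k<q\le\infty$, and let $p\in I$ be a maximum point of $\psi$ on $I$. Assume that $\psi(q)=\psi(p)$ if $q$ is finite, and that $\psi\ge\psi(k)$ on $I$ if $k$ is finite. Then the property*
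$$w^n_j\in I\ \text{ at all nodes},\qquad w^n_j\le p\ \text{ at odd nodes}$$
*holds for all $n$ if it holds for $n=0$.*

**Proof.** Assume it at level $n$. By (2.1), $w^{n+1}_j\le\psi(q)+2\lambda A(q)=q$ if $q$ is finite, and $w_j^{n+1}\ge\psi(k)+2\lambda A(k)=k$ if $k$ is finite. If $(j,n+1)$ is odd, so are $(j\pm1,n)$, and hence $w^{n+1}_j\le\psi(p)+2\lambda A(p)=p$. □

The second identity shows what convergence would imply on each half of the nodes. Suppose that $u_0$ is smooth and that $u_0''$ equals a constant $m$ on an open interval $J$. Take a smooth $\chi\ge0$ of integral one with compact support in $J\times(0,T)$. Put $\chi^\varepsilon(x,t)=\varepsilon^{-1}\chi(x,t/\varepsilon)$ and
$$[z]_e=2h\tau\sum_{(j,n)\text{ even}}\chi^\varepsilon(x_j,t_n)z^n_j,$$
and define $[z]_o$ in the same way with the odd nodes. We write $\operatorname{Lim}$ for $\lim_{\varepsilon\to0}\lim_{h\to0}$. Clearly $\operatorname{Lim}[1]_e=\operatorname{Lim}[1]_o=1$.

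**Lemma 2.3.** *If (0.2) converges to the viscosity solution $u$ along a sequence of even $M$, then along this sequence*
$$\operatorname{Lim}\big([w]_e+[w]_o\big)=2m,\qquad \operatorname{Lim}[\psi(w)]_e=\operatorname{Lim}[\psi(w)]_o=\psi(m).$$

**Proof.** Summation by parts shows that $[w]_e+[w]_o\to2\iint u\chi^\varepsilon_{xx}$ as $h\to0$. By (2.2),
$$[\psi(w)]_e=2h\tau\sum_{(j,n)\text{ odd}}u^n_j\,\frac{\chi^\varepsilon(x_{j-1},t_n)+\chi^\varepsilon(x_{j+1},t_n)-2\chi^\varepsilon(x_j,t_{n-1})}{h^2},$$
which tends to $\iint u(\chi^\varepsilon_{xx}+2\lambda\chi^\varepsilon_t)$. The same holds for $[\psi(w)]_o$. Finally, (1.1) gives $\iint u\chi^\varepsilon_{xx}\to m$ and $\iint u\chi^\varepsilon_t\to-A(m)$ as $\varepsilon\to0$. □

**Proof of Theorem 2.1.** Under (i) the scheme is monotone and commutes with the addition of constants, so it is nonexpansive in the maximum norm. Thus (ii) follows from [1, Theorem 3.3], which gives convergence from exact nodal values when $\lambda a\le\frac12$.

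Assume now that $\Lambda a>\frac12$, and fix $a_1$ with $1/(2\Lambda)<a_1<a$. We use only even $M$. Subtracting $tA(0)$ from the solutions, we may assume $A(0)=0$. We also have the symmetry $u\mapsto-u$, $A(r)\mapsto-A(-r)$ at our disposal. Put
$$\nu(s)=\frac{A(s)-A(-s)}{2s},\qquad s>0 .$$
For $u_0=0$ the viscosity solution vanishes, while the scheme has the solutions $u^n_j=c_n-\frac14h^2s_n(-1)^{j+n}$, where $c_0=0$ and

$$s_{n+1}=(4\lambda\nu(s_n)-1)s_n,\qquad c_{n+1}=c_n+\tfrac\tau2\big(A(s_n)+A(-s_n)\big). \tag{2.3}$$

*Case 1: $\nu>a_1$ on some interval $[s_0,\infty)$.* Take $\lambda=\Lambda$. Then $s_n\ge(4\Lambda a_1-1)^ns_0$ with $4\Lambda a_1-1>1$, and the scheme is unbounded.

*Case 2: $\nu(s_0)=a_1$ and $A(s_0)+A(-s_0)\ne0$ for some $s_0>0$.* Take $\lambda=1/(2a_1)$. Then $s_n=s_0$, and the scheme converges to $\frac t2(A(s_0)+A(-s_0))\not\equiv0$.

From now on we exclude these two cases. By the intermediate value theorem, one of the following holds:

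$$\nu(s)<a_1\ \text{ for all large }s, \tag{2.4}$$

$$A(R)=-A(-R)=a_1R\ \text{ for arbitrarily large }R. \tag{2.5}$$

We will take $\lambda\in(1/(2a),1/(2a_1))$, and we put $\eta=2\lambda a-1>0$. Then

$$\psi(r)\ge-\eta r\quad\text{and}\quad\psi(-r)\le\eta r\qquad\text{for }r\ge0. \tag{2.6}$$

Also, (2.4) implies that $\psi(s)-\psi(-s)=2s(1-2\lambda\nu(s))>0$ for large $s$.

*Case 3: $A(r)/r\to a$ as $r\to+\infty$ or as $r\to-\infty$.* By symmetry we assume the former, and we fix any $\lambda$ as above. Then (2.5) fails, so (2.4) holds. Since $\psi(r)/r\to-\eta$ as $r\to+\infty$, it follows that $\psi\to-\infty$ at both ends of the line. Hence $\psi$ has a global maximum point $p$, and for some $C$
$$\psi(r)\le C-\tfrac34\eta r\qquad\text{for all }r\in\mathbb R .$$

Given $m>0$, choose a smooth periodic $u_0$ with $u_0''=m$ on an interval. Start from $u_j^0=u_0(x_j)-\frac14h^2s(-1)^j$, where $s=\|u_0''\|_\infty+|p|$. Lemma 2.2 with $I=\mathbb R$ gives $w\le p$ at all odd nodes. Therefore
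$$[\psi(w)]_e\le C[1]_e-\tfrac34\eta\big([w]_e+[w]_o-p[1]_o\big).$$
If the scheme converged to $u$, then Lemma 2.3 and (2.6) would give
$$-\eta m\le\psi(m)\le C-\tfrac34\eta(2m-p).$$
This is false for large $m$.

*Case 4: $\liminf A(r)/r<a$ both as $r\to+\infty$ and as $r\to-\infty$.* Choose $\lambda$ so close to $1/(2a)$ that both lower limits are less than $1/(2\lambda)$ and that $1-2\lambda a_1>\eta$. Then $\psi$ is unbounded above and below.

Let $k_-$ and $k_+$ be a minimum point and a maximum point of $\psi$ on $[-R,R]$, so that $|k_\pm|\to\infty$ as $R\to\infty$. We have $k_-<0<k_+$ for arbitrarily large $R$. Under (2.4) this is because $\psi(s)>\psi(-s)$ for large $s$. Under (2.5) it follows from $\psi(\pm R)=\pm(1-2\lambda a_1)R$ and (2.6). Since $2\lambda a>1$, the function $\psi$ is not nondecreasing. We can therefore fix $k_-<0<k_+$ such that $\psi(k_-)\le\psi\le\psi(k_+)$ on $[k_-,k_+]$ and $\psi$ is not nondecreasing there.

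Among the pairs $p<p'$ in $[k_-,k_+]$ that maximize $\psi(p)-\psi(p')$, choose one with $p'-p$ minimal. Then
$$\psi\le\psi(p)\text{ on }[k_-,p'],\qquad\psi\ge\psi(p')\text{ on }[p,k_+],\qquad\psi(p')<\psi<\psi(p)\text{ on }(p,p').$$
Let $q$ be the first point of $(p',k_+]$ at which $\psi=\psi(p)$, and let $q'$ be the last point of $[k_-,p)$ at which $\psi=\psi(p')$. Since $p'+q'<p+q$, either $p+q>0$ or $p'+q'<0$. The symmetry exchanges these alternatives, so we may assume that $m=(p+q)/2>0$. The interval $I=[k_-,q]$ and the point $p$ satisfy the hypotheses of Lemma 2.2, and

$$\psi(m)<\psi(p). \tag{2.7}$$

As $k_-<0<m$, there is a smooth periodic $u_0$ with $k_-\le u_0''\le m$ and $u_0''=m$ on an interval. Let $\gamma=\Delta_hu_0$, which takes values in $[k_-,m]$. Let $S$ be the affine function with $S(k_-)=0$ and $S(m)=(q-p)/2$, and start from
$$u_j^0=u_0(x_j)+\tfrac14h^2\big(\gamma_j-(-1)^jS(\gamma_j)\big).$$
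Then $w_j^0=\tilde\gamma_j+(-1)^jS(\tilde\gamma_j)$, where $\tilde\gamma_j=\frac14(\gamma_{j-1}+2\gamma_j+\gamma_{j+1})\in[k_-,m]$. Thus $w^0_j\in[k_-,q]$ for even $j$ and $w_j^0\in[k_-,p]$ for odd $j$. By Lemma 2.2, $w\le q$ at all even nodes and $w\le p$ at all odd nodes.

If the scheme converged to $u$, Lemma 2.3 would give
$$\operatorname{Lim}\big([q-w]_e+[p-w]_o\big)=q+p-2m=0 .$$
Both terms are nonnegative, and $|\psi(w)-\psi(p)|\le C(p-w)$ at odd nodes. Hence $\psi(m)=\operatorname{Lim}[\psi(w)]_o=\psi(p)$, contrary to (2.7). □

## 3. Examples

Throughout this section $A$ is given by (1.2). In each example we first prove an energy estimate for the difference between the numerical solution and an approximate solution of the scheme. We then construct an oscillating approximate solution.

**Example 1** (*The explicit scheme beyond the CFL bound*). The scheme (0.2) is monotone for $\lambda\le1/(2a)$. By (2.3) it has exponentially growing solutions for $\lambda>1/(a+b)$. We consider the range in between,

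$$\frac1{2a}<\lambda<\frac1{a+b}, \tag{3.1}$$

and define
$$a^*=a+\frac{(a-b)(2\lambda a-1)}{2(1-\lambda(a+b))},\qquad A^*(r)=\max(a^*r,br).$$
As $\lambda$ runs through (3.1), $a^*$ takes every value in $(a,\infty)$.

**Theorem 3.1.** *Assume (1.2) and (3.1). For $u_0\in H^1(\mathbb T)$, let $U$ solve $U_t=A^*(U_{xx})$, $U(\cdot,0)=u_0$. Then $U$ differs from the solution of (0.1) unless $u_0$ is constant, and the following hold.*

(i) *The scheme (0.2) with $u^0_j=u_0(x_j)$ is stable for every $u_0\in H^1(\mathbb T)$.*

(ii) *Let $M\to\infty$ through even values. If $\|u^0-u_0\|_*\to0$ and $\Delta_hu^0_j\le0$ for all odd $j$, then the scheme converges to $U$.*

(iii) *For $u_0$ in a dense $G_\delta$ subset of $C^1(\mathbb T)$, the scheme with $u_j^0=u_0(x_j)$ converges to $U$ along a subsequence.*

**Remark 3.1.** Part (ii) applies to the exact nodal values of any $u_0\in H^1(\mathbb T)$ that is concave on $(0,1)$. It also applies to every smooth $u_0$ after the perturbation $-\frac14h^2\|u_0''\|_\infty(-1)^j$.

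**Proof.** If $U$ also solves (0.1), then $(a^*-a)(U_{xx})^+=0$ almost everywhere by Lemma 1.1. Periodicity then forces $U_{xx}=0$, so $u_0$ is constant.

We will use an elementary inequality. Suppose that $z=z'+z''$, where $z'_jz'_{j+1}\ge0$ and $z''_jz''_{j+1}\ge0$ for all $j$. Then $h^2\|Dz'\|^2\le2\|z'\|^2$, and likewise for $z''$. Hence

$$h^2\|Dz\|^2\le2(\|z'\|+\|z''\|)^2\le2(a+b)\Big(\frac{\|z'\|^2}a+\frac{\|z''\|^2}b\Big). \tag{3.2}$$

Put $d=1-\lambda(a+b)>0$.

(i) Let $z^n=A(w^n)$, and apply (3.2) with $z'=\max(z^n,0)$ and $z''=\min(z^n,0)$. The last bracket in (3.2) is then $\langle w^n,z^n\rangle$, so
$$\|Du^{n+1}\|^2-\|Du^n\|^2=-2\tau\langle w^n,z^n\rangle+\tau\lambda h^2\|Dz^n\|^2\le-\frac{2d}a\,\tau\|z^n\|^2 .$$
This bounds $\|Du^n\|$ and $\|z\|_Q$. Since $u^{n+1}-u^n=\tau z^n$, it also bounds $\langle u^n,1\rangle$ for $t_n\le T$, and hence $\|u^n\|_\infty$.

(ii) Since $2\lambda b<1<2\lambda a$, the function $\psi$ has its global maximum at $0$. Lemma 2.2 gives $\Delta_hu\le0$ at all odd nodes. Let $v$ be any grid function with the same property, and define $r$, $e$ and $z$ by
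$$v^{n+1}=v^n+\tau\big(A(\Delta_hv^n)-r^n\big),\qquad e^n=u^n-v^n,\qquad z^n=A(\Delta_hu^n)-A(\Delta_hv^n).$$
At each node $z$ is a multiple of $\Delta_he$ by a factor in $[b,a]$, and at odd nodes this factor equals $b$. Applying (3.2) to the restrictions of $z^n$ to the even and the odd nodes, we get
$$h^2\|Dz^n\|^2\le2(a+b)\langle\Delta_he^n,z^n\rangle .$$
As $e^{n+1}=e^n+\tau(z^n+r^n)$, it follows that
$$\begin{aligned}\|De^{n+1}\|^2-\|De^n\|^2&\le-2d\tau\langle\Delta_he^n,z^n\rangle+C\tau\big(\|z^n\|\|r^n\|+\|r^n\|^2\big)\\&\le-\frac da\,\tau\|z^n\|^2+C\tau\|r^n\|^2 .\end{aligned}$$
Summing in $n$, and estimating the mean as in (i), we obtain

$$\max_{t_n\le T}\|u^n-v^n\|_\infty\le C\big(\|u^0-v^0\|_*+\|r\|_Q\big). \tag{3.3}$$

We now construct $v$. The number $\kappa=\lambda(a-b)/d$ is greater than $1$, and
$$(a+b)+\kappa(a-b)=2a^*,\qquad(a-b)+\kappa(a+b)=\kappa/\lambda .$$
Consequently

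$$A(m\pm\kappa m^+)=A^*(m)\pm\frac{\kappa m^+}{2\lambda}\qquad\text{for all }m\in\mathbb R. \tag{3.4}$$

Given $\delta>0$, choose smooth functions $V$ and $S$ with $\|V-U\|_W\le\delta$ and $\delta\le S-\kappa(V_{xx})^+\le2\delta$. Set
$$v^n_j=V(x_j,t_n)-\tfrac14h^2(-1)^{j+n}S(x_j,t_n).$$
For fixed $\delta$, Taylor's formula gives

$$\begin{aligned}\Delta_hv^n_j&=V_{xx}+(-1)^{j+n}S+O(h^2),\\ \frac{v_j^{n+1}-v_j^n}\tau&=V_t+(-1)^{j+n}\frac S{2\lambda}+O(h^2).\end{aligned} \tag{3.5}$$

Since $\kappa>1$, we have $\Delta_hv\le0$ at odd nodes when $h$ is small. By (3.4) and (3.5),
$$|r|\le|A^*(V_{xx})-V_t|+C\delta+O(h^2).$$
The upper limit of the right side of (3.3) as $h\to0$ is therefore at most $C\delta$, with $C$ independent of $\delta$. Since $|v-U|\le C\delta+O(h^2)$, this proves (ii).

(iii) Let $O_k$ be the set of $u_0\in C^1(\mathbb T)$ such that, for some even $M\ge k$, the scheme started from the nodal values of $u_0$ differs from the corresponding $U$ by less than $1/k$ at all nodes. This set is open by Lemma 1.1.

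If $\phi$ is smooth and $M$ is even, the functions $\phi_M=\phi-\frac14h^2\|\phi''\|_\infty\cos(\pi Mx)$ tend to $\phi$ in $C^1$. Their nodal values satisfy the hypotheses of (ii) with $u_0=\phi$. By (ii) and Lemma 1.1, $\phi_M\in O_k$ for large $M$. So each $O_k$ is dense, and Baire's theorem applies. □

**Example 2** (*The Crank–Nicolson scheme*). For $s>0$ and $j\in\mathbb Z$ let

$$\zeta_j(s)=\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(-\frac s{\sin^2(\theta/2)}\Big)e^{ij\theta}\,d\theta,\qquad N(s)=\sum_{j\in\mathbb Z}|\zeta_j(s)|>0. \tag{3.6}$$

We consider continuous data such that

$$u_0''=\varphi+\sum_{\xi\in K}k_\xi\delta_\xi,\qquad\varphi\in L^2(\mathbb T),\quad k_\xi\ne0, \tag{3.7}$$

where $K\subset\mathbb T$ is a finite set of rational points.

**Theorem 3.2.** *Assume (1.2) and (3.7). Let $h,\tau\to0$ with $\tau/h\to\mu\in[0,\infty)$, along grids that contain $K$. Then the scheme (0.3) with $u_j^0=u_0(x_j)$ converges to the unique $U\in C([0,T];H^1(\mathbb T))$ with $U_t\in L^2(Q)$ and $U(\cdot,0)=u_0$ that satisfies, in the sense of distributions,*

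$$B(U_t)-U_{xx}=f:=\beta\,N\Big(\frac{\alpha t}{\mu^2}\Big)\sum_{\xi\in K}|A(k_\xi)|\,\delta_\xi . \tag{3.8}$$

*Here $f=0$ if $\mu=0$. In particular, the limit is the viscosity solution of (0.1) if and only if $\mu=0$ or $K$ is empty.*

**Proof.** Constants $C$ do not depend on $h$, on $\tau$, or on the parameter $\varepsilon$ introduced in Step 3.

*Step 1: the energy estimate.* For a sequence $Y^n$ of grid functions write
$$\partial Y^n=\frac{Y^{n+1}-Y^n}\tau,\qquad\overline Y^n=\frac{Y^{n+1}+Y^n}2,\qquad R[Y]=B(\partial Y)-\Delta_h\overline Y .$$
Let $y^n=u^n-\frac\tau2A(\Delta_hu^n)$. This relation determines $u^n$ uniquely and continuously from $y^n$, because $B(2(u^n-y^n)/\tau)-\Delta_hu^n=0$ is the Euler equation of a uniformly convex function.

The scheme (0.3) reads $y^{n+1}=u^n+\frac\tau2A(\Delta_hu^n)$. It is therefore well defined, and $u^n=\overline y^n$ and $R[y]=0$.

For any $Y$, put $e=y-Y$ and multiply $R[y]-R[Y]$ by $\partial e$. Since $B'\ge1/a$,
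$$\frac1a\|\partial e^n\|^2+\frac{\|De^{n+1}\|^2-\|De^n\|^2}{2\tau}\le\|R[Y]^n\|\,\|\partial e^n\| .$$
Summation bounds $\|De^n\|$ and $\|\partial e\|_Q$, and hence also $\langle e^n,1\rangle$. We obtain

$$\max_{t_n\le T}\|u^n-\overline Y^n\|_\infty\le C\big(\|y^0-Y^0\|_*+\|R[Y]\|_Q\big). \tag{3.9}$$

*Step 2: the oscillating profile.* The symbol in (3.6) is smooth in $(s,\theta)$ for $s>0$. Thus $\zeta_j(s)$ and $\zeta_j'(s)$ decay rapidly in $j$, locally uniformly in $s$. We claim that

$$N(s)+s\sum_j|\zeta_j'(s)|\le C,\qquad N(s)\to0\ \text{ as }s\to\infty. \tag{3.10}$$

By the Cauchy–Schwarz inequality, a sequence $v$ on $\mathbb Z$ with symbol $\hat v(\theta)$ satisfies
$$\sum_j|v_j|\le C\big(L^{1/2}\|\hat v\|_{L^2}+L^{-1/2}\|\hat v'\|_{L^2}\big)\qquad\text{for every }L\ge1 .$$
Put $X=s/\sin^2(\theta/2)$. Both $\hat v=1-e^{-X}$ and $\hat v=Xe^{-X}$ satisfy $|\hat v|+s^{1/2}|\hat v'|\le C\min(1,X)$. Also $\int\min(1,X)^2d\theta\le C\min(1,s^{1/2})$. The choice $L=\max(1,s^{-1/2})$ gives the first claim. The second follows with $L=1$ and $\hat v=e^{-X}$, since $X\ge s$.

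Let $c=\alpha h^2/\tau^2$. For $t>0$ define the grid function
$$P_j(t)=\frac1h\sum_{\xi\in K}A(k_\xi)\sum_{m\in\mathbb Z}\zeta_{j-M\xi+mM}(ct).$$
By Poisson summation,
$$P_j(t)=\sum_{\xi\in K}A(k_\xi)\sum_{l\ne0}\exp\Big(-\frac{ct}{\sin^2\pi lh}\Big)e^{2\pi il(x_j-\xi)},$$
where $-M/2<l\le M/2$. The symbol of $\Delta_h$ is $-4h^{-2}\sin^2\pi lh$. Together with (3.10), this gives

$$\tfrac14\tau^2\Delta_hP'=\alpha P,\qquad\|P(t)\|_1+t\|P'(t)\|_1\le C. \tag{3.11}$$

Let $P_{\rm in}$ equal $A(k_\xi)/h$ at each $\xi\in K$ and $0$ elsewhere. Since $|\sin\pi lh|\ge2|l|h$, the Fourier coefficients of $tP'(t)$ and of $P(t)-P_{\rm in}$ with $l\ne0$ are at most $C\min(1,\rho^2/l^2)$ in modulus, where $\rho=\sqrt t/\tau$. Using $\sum_{l\neq0}\min(1,\rho^2/l^2)\le4\rho$, we find

$$\|P'(t)\|^2\le\frac C{\tau t^{3/2}},\qquad\|P'(t)\|_\infty\le\frac C{\tau t^{1/2}},\qquad\|D(P(\tau)-P_{\rm in})\|^2\le\frac C{\tau^{3/2}}. \tag{3.12}$$

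Finally, put $f_h=\beta|P|$. Locally uniformly in $t>0$, we have

$$\langle f_h(t),\chi\rangle\to\int_{\mathbb T}\chi\,df(t)\ \text{ for all }\chi\in C(\mathbb T),\qquad\|\min(|P(t)|,1)\|\to0. \tag{3.13}$$

Indeed, if $\mu=0$ then $\|P(t)\|_1\le CN(ct)\to0$. If $\mu>0$ then $c\to\alpha/\mu^2$. Truncating $\zeta_j$ to $|j|\le J$, with $J$ large and fixed, changes $P(t)$ arbitrarily little in $\|\cdot\|_1$. After the truncation, the terms belonging to different $\xi$ have disjoint supports, which shrink to the points $\xi$. This proves (3.13).

*Step 3: the limit problem.* Fix $\varepsilon\in(0,1)$. For $t>0$ define $\Theta$ on $\mathbb T$ and $\Theta_h$ on the grid by
$$\frac\Theta{\varepsilon t}-\Theta_{xx}=f,\qquad\frac{\Theta_h}{\varepsilon t}-\Delta_h\Theta_h=f_h,$$
and put $g=\Theta/(\varepsilon t)$ and $g_h=\Theta_h/(\varepsilon t)$.

The Fourier coefficients of $f$, $t\partial_tf$, $f_h$ and $t\partial_tf_h$ are bounded, by (3.10) and (3.11). The multipliers of the two resolvents are at most $((\varepsilon t)^{-1}+16l^2)^{-1}$. Hence, for almost every $t\le T+1$,

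$$\begin{gathered}\|\Theta_h\|_\infty+\|D\Theta_h\|^2\le C(\varepsilon t)^{1/2},\\ \|g_h\|\le C(\varepsilon t)^{-1/4},\qquad\|\partial_t\Theta_h\|\le C\varepsilon^{3/4}t^{-1/4}.\end{gathered} \tag{3.14}$$

For the last bound, note that $\partial_t\Theta_h$ is the resolvent applied to $\partial_tf_h+g_h/t$. The corresponding bounds hold for $\Theta$ and $g$ on $\mathbb T$. By (3.13) and dominated convergence in the Fourier series, $g_h-g\to0$ uniformly on the grid, locally uniformly in $t>0$.

By Lemma 1.1 there is $V^\varepsilon\in W$ with $B(V^\varepsilon_t+\Theta_t)-V^\varepsilon_{xx}=g$ and $V^\varepsilon(\cdot,0)=u_0$. Then $U=V^\varepsilon+\Theta$ solves (3.8) in the stated class. The difference $e$ of two such solutions belongs to $W$, and (1.3) gives $\alpha\|e_t\|_{L^2}\le\beta\|e_t\|_{L^2}$. So $U$ is unique, and in particular it does not depend on $\varepsilon$.

Choose $V$ smooth on $\mathbb T\times\mathbb R$ with $\|V-V^\varepsilon\|_W\le\varepsilon$. By (3.14),

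$$\|V-U\|_\infty+\|V(\cdot,0)-u_0\|_{H^1}+\|B(V_t)-V_{xx}-g\|_{L^2(Q)}\le C\varepsilon^{1/2}. \tag{3.15}$$

*Step 4: the residual.* Write $V^n=V(\cdot,t_n)$. Let $P^n$, $\Theta_h^n$, $f_h^n$ and $g_h^n$ denote values at the shifted time $t_{n+1}$. We use (3.9) with
$$Y^n=V^n+\Theta_h^n+Z^n,\qquad Z^n=-\tfrac\tau2(-1)^nP^n .$$
By (3.11),
$$\partial Z^n=(-1)^n\overline P^n,\qquad\overline Z^n=\tfrac\tau4(-1)^n(P^{n+1}-P^n),\qquad\Delta_h\overline Z^n=(-1)^n\alpha\widetilde P^n,$$
where $\widetilde P^n$ is the mean of $P$ over $[t_{n+1},t_{n+2}]$. Since $B(\partial Z^n)=(-1)^n\alpha\overline P^n-\beta|\overline P^n|$, we have $R[Y]=R_1+R_2+R_3+R_4$, where
$$\begin{aligned}
R_1&=B(\partial V+\partial\Theta_h+\partial Z)-B(\partial V+\partial Z),\\
R_2&=B(\partial V+\partial Z)-B(\partial V)-B(\partial Z),\\
R_3&=(-1)^n\alpha(\overline P-\widetilde P)+\overline{f_h}-\beta|\overline P|,\\
R_4&=B(\partial V)-\Delta_h\overline V-\overline{g_h}.
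\end{aligned}$$

We estimate these terms as $h\to0$ with $\varepsilon$ fixed. First, $|R_1|\le|\partial\Theta_h|/b$, so (3.14) gives $\|R_1\|_Q\le C\varepsilon^{3/4}$.

Next, $|R_2|\le2\beta\min(|\partial V|,|\overline P|)$ and $\partial V$ is bounded. Hence $\|R_2\|_Q\to0$ by (3.13).

For the third term, $|R_3^n|\le C\int_{t_{n+1}}^{t_{n+2}}|P'|\,dt$. By (3.12),
$$\|R_3\|_Q^2\le C\tau^2\int_\tau^\infty\|P'(t)\|^2dt\le C\tau^{1/2}.$$

Finally, $R_4-(B(V_t)-V_{xx}-g)\to0$ uniformly on the nodes with $t_n\ge\delta$, for every $\delta>0$. By (3.14), the other nodes contribute at most $C_\varepsilon\delta^{1/2}$ to $\limsup\|R_4\|_Q^2$. Since $g$ is continuous for $t>0$, (3.15) gives $\limsup\|R_4\|_Q\le C\varepsilon^{1/2}$.

*Step 5: the initial error.* We have
$$y^0-Y^0=(u_0-V^0)-\Theta_h(\tau)+\tfrac\tau2\big(P(\tau)-P_{\rm in}\big)-\tfrac\tau2\big(A(\Delta_hu_0)-P_{\rm in}\big).$$
In the norm $\|\cdot\|_*$, the first term is at most $C\varepsilon^{1/2}$ by (3.15). The second and third are $O(\tau^{1/4})$ by (3.11), (3.12) and (3.14).

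For the last term, let $\varphi_j$ be the average of $\varphi$ against the hat function at $x_j$. Because $K$ lies on the grid, $\Delta_hu_0(x_j)$ equals $\varphi_j+k_\xi/h$ if $x_j=\xi\in K$, and equals $\varphi_j$ otherwise. Hence
$$A(\Delta_hu_0)_j-(P_{\rm in})_j=A(\varphi_j)+\omega_j,$$
where $\omega$ is supported in $K$ and $|\omega_j|\le2a|\varphi_j|$. Now
$$\|\omega\|^2\le C\int_{\operatorname{dist}(x,K)<h}\varphi^2\,dx\to0,\qquad h\|D(A(\varphi_j))\|\le a\|\varphi(\cdot+h)-\varphi\|_{L^2}\to0 .$$
Since $\|A(\varphi_j)\|$ and $\tau/h$ are bounded, the last term tends to zero in $\|\cdot\|_*$.

To conclude, (3.12) gives $\|\overline Z^n\|_\infty\le C\tau^{1/2}$. By (3.14) and (3.15), it follows that $\|\overline Y^n-U(\cdot,t_n)\|_\infty\le C\varepsilon^{1/2}+o(1)$ uniformly in $n$. Then (3.9) yields
$$\limsup_{h\to0}\max_{t_n\le T}\|u^n-U(\cdot,t_n)\|_\infty\le C\varepsilon^{1/2},$$
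and $\varepsilon$ is arbitrary. By Lemma 1.1, $U$ is the viscosity solution exactly when $f=0$. □

The source in (3.8) depends on the absolute values of the kinks, so kinks of opposite signs do not cancel. This leads to instability.

**Corollary 3.3.** *Assume (1.2), and let $\tau=\mu h$ with $\mu>0$ fixed. For $u_0$ in a dense $G_\delta$ subset of $C^1(\mathbb T)$, the solutions of (0.3) with $u^0_j=u_0(x_j)$ satisfy*
$$\limsup_{M\to\infty}\max_{t_n\le T}\|u^n\|_\infty=\infty .$$

**Proof.** The set $O_k$ of data for which the maximum exceeds $k$ on some grid is open. By Baire's theorem, it suffices to show that it is dense. Integrating (3.8) and using $B(p)\le p/a$, we get

$$\int_{\mathbb T}\big(U(x,T)-u_0(x)\big)\,dx\ge ab\beta\sum_{\xi\in K}|k_\xi|\int_0^TN(\alpha t/\mu^2)\,dt. \tag{3.16}$$

Let $\phi\in C^1(\mathbb T)$ and $\delta>0$. Add a fine zigzag of small slope to a piecewise linear interpolant of $\phi$. This gives a piecewise linear $v$ with rational nodes such that $\|v-\phi\|_{W^{1,\infty}}<\delta$ and $\sum|k_\xi|$ is as large as we wish. By (3.16) and Theorem 3.2, we can arrange that the solution started from $v$ exceeds $k$ on some grid. A sufficiently fine mollification of $v$ has the same property on that grid, and lies within $2\delta$ of $\phi$ in $C^1$. □

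**Remark 3.2.** A single implicit half step, in the spirit of Rannacher [13], removes both effects. Define $u^0$ by $u^0-\frac\tau2A(\Delta_hu^0)=u_0$, so that $y^0=u_0$. Then apply (3.9) with $Y$ a smooth approximation in $W$ of the solution of (0.1). This gives convergence to the viscosity solution for every $u_0\in H^1(\mathbb T)$, with no relation between $\tau$ and $h$.
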